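# Granger Causality in Partially Observed Non-stationary Gaussian VARs: Near-Minimax Inference and a Threshold at Integration Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Granger causality among $K$ observed series that belong to a Gaussian vector autoregression (VAR) with arbitrarily many unobserved series. The VAR has bounded order and coefficient norms and well-conditioned errors. It is integrated of order at most $d\ge1$, in the sense that its $d$-th differences have a uniformly bounded spectral density. The parameters of interest are the first $p$ coefficients of one series in the infinite-order prediction equation of another, and at most $s$ observed series are needed as controls. For $T$ observations, $s\le T$ and $K$ polynomial in $T$, we prove that the minimax estimation rate is $T^{-1/2}+(s/T)^{1/d}$ up to logarithmic factors. A post-double-selection regression on piecewise polynomial distributed lags attains this rate. It searches over subsets of series and needs only an upper bound on $d$. Its Wald test is uniformly asymptotically $\chi^2$ when $s$ is smaller than $T^{1-d/2}$ by a logarithmic factor. Order two is a threshold: for $d\ge2$, even with two observed series, there are alternatives at distance of order $T^{-1/d}$ from the null against which no test has nontrivial power.

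## 1 Introduction

This paper determines, up to logarithmic factors, how accurately Granger causality can be measured when only part of a large non-stationary Gaussian VAR is observed. Causality in the sense of Granger (1969) is relative to an information set, which Granger (1980) wanted to be all the knowledge in the universe. Even a large dataset is a small part of the system that generates it.

Hecq, Margaritella and Smeekes (2023), henceforth HMS, proposed a test for large datasets with unknown unit roots and cointegration. They combine the lag augmentation of Toda and Yamamoto (1995) and Dolado and Lütkepohl (1996) with the double selection of Belloni et al. (2014), under high-level conditions on the lasso. In their procedure, integration of order $d$ costs $d$ additional regressors.

That argument needs the observed series to follow a VAR of finite order, a property that can be lost when a single series is dropped. HMS themselves use this fact to select the lag length. By the final equations of Zellner and Palm (1974), a component of an $N$-dimensional VAR is an ARMA process whose orders can grow with $N$. Marginalization can even produce long memory (Chevillon et al., 2018). This leaves two questions. Is uniform inference possible when arbitrarily many integrated series are unobserved? And is the order of integration still harmless?

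We answer both for Gaussian VARs under Assumptions 1 and 2 below, which bound the norms of the system, the spectrum of its $d$-th differences, and the number $s$ of relevant observed series. For $s\le T$ and $K$ polynomial in $T$, the minimax rate for a fixed number of Granger coefficients is
$$T^{-1/2}+(s/T)^{1/d}$$
up to powers of $\log T$. For $d=1$ this agrees, up to logarithms, with the rate for one coefficient in a sparse regression with independent data (Cai and Guo, 2017). As $d$ increases, the number of relevant controls compatible with root-$T$ inference falls as $T^{1-d/2}$. At $d=2$ some root-$T$ alternatives become undetectable with no controls at all. For $d>2$ root-$T$ estimation is impossible.

The upper bound rests on a dimension-free replacement for the final equations. We show that the prediction filter of every subsystem extends analytically to a region outside the unit disc that depends on $d$ but not on $N$. The filter can therefore be approximated with a fixed family of distributed lags. The lower bound hides a causal link in a chain of unobserved cycles. The link survives passage along the chain, while sample information about its sign decays geometrically.

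The closest earlier results assume the approximation property that we derive. Saikkonen and Lütkepohl (1996) and Bauer and Maynard (2012) allow infinite lag orders in fixed dimension, under decay conditions on the coefficients. Montiel Olea et al. (2024) show that omitted lags cause only second-order bias in local projections, for stationary models close to a finite-order VAR. Shi and Shah (2026) test nonlinear Granger causality under weak dependence and assumed rates for the nuisance predictions. Mei and Shi (2024) and Gao et al. (2024) treat high-dimensional regressions with persistent regressors and a sparse finite-lag equation. Fixed filter banks whose size does not depend on a hidden dimension appear in Hazan et al. (2017), for symmetric transition matrices, and in Rashidinejad et al. (2020), for Kalman filters with real spectrum. We impose neither restriction.

Section 2 presents the model and the test. Section 3 gives the upper bounds, Section 4 the lower bounds, and Section 5 concludes. Appendices A and B contain the proofs.

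We write $\|\cdot\|$ for the Euclidean or operator norm, $L$ for the lag operator, $\Delta=1-L$ and $\ell=\lceil\log T\rceil$. Unit coordinate vectors are denoted by $\iota$ with a subscript. White noise of variance one has spectral density one. The positive constants $c,C$ may change from line to line. They depend only on the fixed numbers $d,D,M,p$ introduced below, and $T$ is taken large in terms of these numbers.

## 2 Granger Causality Tests for Partially Observed Systems

### 2.1 The model and the hypothesis

Let $\zeta_t\in\mathbb R^N$ satisfy
$$A(L)\zeta_t=v_t,\qquad A(\lambda)=I-\sum_{i=1}^{p_0}A_i\lambda^i,\qquad v_t\ \text{i.i.d. }N(0,\Omega).$$
We observe its first $K$ coordinates $z_t=(y_t,x_t,w_t')'$ for $t=1-D,\dots,T$. The dimension $N\ge K$ is unknown and unrestricted.

**Assumption 1.** For a real $d\ge1$, a known integer $D\ge d$ and a constant $M$:

(a) $p_0\le M$, $\sum_i\|A_i\|\le M$, and the eigenvalues of $\Omega$ lie in $[1/M,M]$.

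(b) For $|\lambda|<1$, $A(\lambda)$ is invertible and $\|A(\lambda)^{-1}\|\le M|1-\lambda|^{-d}$.

(c) $\Delta^D\zeta_t$ is the stationary process $[(1-L)^DA(L)^{-1}]v_t$.

Part (b) says that there are no explosive roots and that the $d$-th differences have a bounded spectral density. It is a uniform version of "integrated of order at most $d$". It permits stationary components, real roots arbitrarily close to one, and any cointegration rank. Part (c) concerns only initial conditions.

Put $\xi_t=\Delta^Dz_t$ and fix the number $p$ of lags to be tested. Let $\mathcal G_{0,t}=\sigma(\xi_{i,t-a}:i\le K,\ a\ge1)$. For $j=1,\dots,p$, let $\mathcal G_{j,t}$ be generated by the same variables except $\xi_{x,t-j}$. Define
$$Y_{0,t}=\xi_{y,t},\qquad Y_{j,t}=\xi_{x,t-j}\quad(j\ge1),$$
and, for $j=0,\dots,p$,
$$\mu_{j,t}=\mathbb E[Y_{j,t}\mid\mathcal G_{j,t}],\qquad e_{j,t}=Y_{j,t}-\mu_{j,t},\qquad \sigma_j^2=\mathbb Ee_{j,t}^2.$$
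These are population versions of the first-stage regressions of HMS, with infinitely many lags. The Granger coefficients are
$$\beta_j=\mathbb E[Y_{0,t}e_{j,t}]/\sigma_j^2,\qquad \beta=(\beta_1,\dots,\beta_p)'.$$

We test $H_0:\beta=0$, which holds whenever $x$ does not Granger cause $y$ given the observed series. Lemma A.2 shows that $\beta_j$ is the coefficient of $\xi_{x,t-j}$ in the infinite autoregression of $\xi_{y,t}$. The coefficients in levels are a unit triangular transformation of $\beta$, so $H_0$ and $\beta_1$ are the same in levels and in differences.

### 2.2 Inference after selection of distributed lags

We augment the regression with polynomial distributed lags (Almon, 1965) on blocks of increasing length. For $\delta\in(0,1]$ set
$$a_1=1,\qquad a_{i+1}=a_i+\lceil a_i^\delta/\ell\rceil .$$
Let $\mathcal A(\delta,H)$ be the space of sequences on the lags $1,\dots,H$ that agree with a polynomial of degree less than $\ell$ on each block $[a_i,a_{i+1})$. The first $\ell$ blocks are single lags. Since $a_{i+1}\le2a_i$, we have $1\le2\ell\int_{a_i}^{a_{i+1}}a^{-\delta}da$. Summing over blocks gives, for $H\le T$,
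$$\dim\mathcal A(\delta,H)\le C\ell^3H^{1-\delta}.\tag{1}$$

Let $H_0=\lfloor T/\ell\rfloor$. All regressions use the $n=T-H_0$ dates $t>H_0$, and we drop the index $t$ for vectors stacked over these dates. For weights $\gamma\in\mathbb R^{K\times H_0}$, let $Z\gamma$ have entries $\sum_{i,a}\gamma_{i,a}\xi_{i,t-a}$.

A *candidate* is a triple $m=(S,\delta,H)$ with $S\supseteq\{x,y\}$, $\delta\in\{1/\ell,2/\ell,\dots,1\}$ and $p\le H\le H_0$. Its space $V_m$ contains the weights whose rows in $S$ belong to $\mathcal A(\delta,H)$, extended by zero, and whose other rows vanish. Its complexity is
$$k(m)=\ell\dim V_m+|S|\log K,$$
and we retain only candidates with $k(m)\le T$. For a space $V$ of weights, put $V^{(0)}=V$ and $V^{(j)}=\{\gamma\in V:\gamma_{x,j}=0\}$. The least squares criteria carry a very small ridge term:
$$Q_j(\gamma)=\|Y_j-Z\gamma\|^2+\tau^2\|\gamma\|^2,\qquad\tau=T^{-D},$$
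where $\|\gamma\|$ is the Euclidean norm of all the weights.

**Algorithm 1 (Post-double selection with distributed lags).**

**[1]** For $j=0,\dots,p$, choose $\hat m_j$ to minimize $\min_{\gamma\in V_m^{(j)}}Q_j(\gamma)+\ell k(m)$.

**[2]** Let $\hat V=V_{\hat m_0}+\dots+V_{\hat m_p}$. Let $\hat\gamma_j$ minimize $Q_j$ over $\hat V^{(j)}$. Set $\hat e_j=Y_j-Z\hat\gamma_j$ and, for $j\ge1$, $\hat\beta_j=(\hat\gamma_0)_{x,j}$.

**[3]** For $1\le i,j\le p$ compute the least squares covariance estimate
$$\hat\Sigma_{ij}=\frac{\|\hat e_0\|^2}{n}\,\frac{\hat e_i'\hat e_j}{\|\hat e_i\|^2\|\hat e_j\|^2}.$$
Reject $H_0$ when $\mathrm{Wald}=\hat\beta'\hat\Sigma^{-1}\hat\beta$ exceeds the $\chi_p^2$ critical value.

**Remark 1.** The algorithm does not use $N$, $p_0$, $M$, $d$, the sparsity or the cointegration structure. Long distributed lags of differences recover the error correction terms, and Theorem 1 includes the cost of over-differencing.

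**Remark 2.** Step [1] is an exhaustive search, and we make no claim about the lasso. Theorem 2 remains valid if the search is restricted to any fixed family of sets containing the set in Assumption 2. The computation is polynomial if the sets have bounded size, or if $s=K$ and all series are retained.

## 3 Theoretical Properties

Our first result needs no sparsity. Its constants depend neither on $N$ nor on the size of the subsystem.

**Theorem 1.** *Let Assumption 1 hold. For any $S\subseteq\{1,\dots,K\}$, let $\xi_{S,t}=\Psi(L)\varepsilon_t$ be the Wold representation, with $\operatorname{Var}\varepsilon_t=I$. Let $g_t=\sum_{i=0}^pb_i'\varepsilon_{t-i}$ have variance at most one. Suppose that $0<\delta\le1/d$ and $\ell^{3d}\le H\le T$.*

*Then there are $\gamma_0,\dots,\gamma_H\in\mathbb R^S$ such that $\gamma_0'=b_0'\Psi(0)^{-1}$, each coordinate of $(\gamma_1,\dots,\gamma_H)$ belongs to $\mathcal A(\delta,H)$, and*
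$$\sum_a\|\gamma_a\|^2\le CT^{2D},\qquad \mathbb E\Big(g_t-\sum_{a=0}^H\gamma_a'\xi_{S,t-a}\Big)^2\le C\ell^3H^{-1/d}.$$

For $d=1$, a total of $O(\log^3T)$ fixed filters per series thus predicts any subsystem with excess variance $O(\log^3T/T)$. This fits the observation of Cubadda et al. (2009) that marginal models often need far fewer parameters than the final equations suggest.

For inference we use approximate sparsity, as in Belloni et al. (2014). Let $e_{j,t}^S$ be the residual $e_{j,t}$ computed with only the series in $S$.

**Assumption 2.** There is a set $S\supseteq\{x,y\}$ with $|S|\le s$ such that $\mathbb E(e_{j,t}^S)^2-\sigma_j^2\le Ms/T$ for $j=0,\dots,p$.

This restricts the number of relevant observed series. It does not restrict their number of lags, and it is vacuous when $s=K$. Let $\mathcal P_T$ be the class of processes satisfying Assumptions 1 and 2, for any $N$. Put
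$$r_T=\ell^5(s/T)^{1/d}+\frac{\ell s\log K}{T},\qquad q_t=(e_{1,t}/\sigma_1^2,\dots,e_{p,t}/\sigma_p^2)'.$$

**Theorem 2.** *If $r_T\to0$, then uniformly over $\mathcal P_T$,*
$$\hat\beta-\beta=\frac1n\sum_tq_te_{0,t}+O_p(r_T),\qquad n\hat\Sigma=\sigma_0^2\,\mathbb Eq_tq_t'+o_p(1).$$
*The eigenvalues of $\sigma_0^2\mathbb Eq_tq_t'$ lie in $[c,C]$. If in addition*
$$s\ell^{5d}=o(T^{1-d/2}),\qquad s\ell\log K=o(\sqrt T),\tag{2}$$
*then $\hat\Sigma^{-1/2}(\hat\beta-\beta)\xrightarrow{d}N(0,I_p)$ uniformly over $\mathcal P_T$.*

Under (2) the Wald statistic is therefore uniformly asymptotically $\chi^2_p$ under $H_0$. Under local alternatives its noncentrality is at least $cT\|\beta\|^2$. No restricted eigenvalue or minimum signal condition is needed.

**Remark 3.** The exponent $1/d$ comes from the unobserved series. Suppose that $N=K$ and that sparsity is exact, so that $e_j^S=e_j$. The filter $F$ in the proof of Theorem 1 is unique, because the spectral density is nonsingular almost everywhere. It can therefore be computed from the full system, for which $B=\Omega^{-1/2}A$ is a polynomial. The contour in that proof can then be drawn with $d=1$, and Theorem 2 holds with $d$ replaced by one.

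## 4 Limits to Inference

In this section $M\ge3\cdot4^d$ and $2\le s\le K$. Tests and estimators may use the observed levels and any amount of computation.

**Theorem 3.** *Let $d>1$. There are $P_0,P_1\in\mathcal P_T$ such that $x$ is independent of all other observed series under $P_0$, while $|\beta_1|\ge cT^{-1/d}$ under $P_1$. The total variation distance between their laws for the observed sample tends to zero.*

The power of any test at $P_1$ thus exceeds its size by at most $o(1)$. Take $s$ bounded and $K$ polynomial in $T$. Theorems 2 and 3 then show that a uniformly valid test with nontrivial power against all root-$T$ alternatives exists if and only if $d<2$.

The next result shows that the dependence on $s$ in Theorem 2 is also necessary.

**Theorem 4.** *Let $d\ge1$ and $s\le T$. For all large $T$, every estimator $\tilde\beta_1$ satisfies*
$$\sup_{P\in\mathcal P_T}P\Big(|\tilde\beta_1-\beta_1|\ge c\big\{T^{-1/2}+\ell^{-28}(s/T)^{1/d}\big\}\Big)\ge\frac13 .$$

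Let $\varrho_T$ be the infimum of the radii $\varrho$ for which some estimator has $P(\|\tilde\beta-\beta\|>\varrho)\le1/4$ throughout $\mathcal P_T$.

**Corollary 1.** *If $s\le T$ and $K\le T^M$, then for all large $T$,*
$$c\big\{T^{-1/2}+\ell^{-28}(s/T)^{1/d}\big\}\le\varrho_T\le C\big\{T^{-1/2}+\ell^5(s/T)^{1/d}\big\}.$$

The lower bound is Theorem 4. The upper bound follows from Theorem 2 along sequences with $r_T\to0$, and otherwise from $\|\beta\|\le C$.

The rate has a simple interpretation. Near frequency $\omega$, unobserved series can change the observed spectrum over intervals of width $\omega^d$. Such an interval contains about $T\omega^d$ Fourier frequencies. Below $\omega=(s/T)^{1/d}$ it contains fewer observations than there are relevant series. The contribution of that low-frequency band to $\beta_1$ cannot be learned.

**Remark 4.** The VARs used in the lower bounds are finite-dimensional and stable. They contain slowly damped cycles whose roots approach one as $T$ grows. The bounds concern uniform inference under Assumption 1, and narrower classes of I(2) systems may permit more.

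## 5 Conclusion

Under Assumptions 1 and 2, arbitrarily many unobserved series in a Gaussian I(1) system cost only logarithmic factors in inference on Granger causality. Higher orders of integration have a polynomial cost in the number of admissible controls. Uniform testing with power against all root-$T$ alternatives ends at order two. Piecewise polynomial lags combined with double selection attain these limits up to logarithms. The exact logarithmic factors, non-Gaussian errors, and polynomial-time selection for growing $s$ remain open.

## Appendix A Main Theoretical Results

### A.1 Justification of the distributed lags

We use the rational factorization theorem (Rozanov, 1967). If a real stationary process has a rational spectral density that is nonsingular almost everywhere, its Wold filter is real rational, has no poles in the closed unit disc, and is nonsingular in the open disc. The innovations span the same past as the process.

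Fix $S$, let $\Psi$ be the Wold filter of $\xi_S$, and put
$$B(\lambda)=(1-\lambda)^D\Psi(\lambda)^{-1}.$$

**Lemma A.1.** *On the closed unit disc, $\|\Psi\|\le C$ and $\|B\|\le C$. There is $c_0>0$, depending only on $d$ and $M$, such that*
$$\|B(e^{r+i\theta})\|\le C|\theta|^{-D}\qquad\text{for }0<|\theta|\le\pi,\quad 0\le r\le c_0|\theta|^d .$$

*Proof.* Assumption 1(b) extends by continuity to the unit circle without the point one. Let $G(\lambda)$ consist of the rows in $S$ of $A(\lambda)^{-1}\Omega^{1/2}$, and let $f(\lambda)=G(\lambda)G(1/\lambda)'$. On the circle,
$$\Psi\Psi^*=|1-\lambda|^{2D}f\preceq CI .$$
Also $f\succeq cI$ there, since $\|A(\lambda)\|\le1+M$. Hence $B^*B=f^{-1}\preceq CI$, and the rational function $B$ has no pole on the circle. The maximum principle proves the first assertion.

Let $\lambda=e^{r+i\theta}$ be as stated, and let $\lambda_0=e^{i\theta}$. Then
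$$\|\{A(\lambda)-A(\lambda_0)\}A(\lambda_0)^{-1}\|\le Cr|\theta|^{-d}\le Cc_0 .$$
For small $c_0$, a Neumann series gives $G(\lambda)=G(\lambda_0)(I+E_1)$ with $\|E_1\|\le1/5$. Likewise $G(1/\lambda)=G(\bar\lambda_0)(I+E_2)$ with $\|E_2\|\le1/5$. Thus
$$f(\lambda)=G(\lambda_0)(I+E_1)(I+E_2)'G(\lambda_0)^*$$
has Hermitian part at least $f(\lambda_0)/2\succeq cI$. Consequently $\|f(\lambda)^{-1}\|\le C$.

The factorization on the circle extends to the identity of rational functions
$$B(\lambda)=(1-1/\lambda)^{-D}\,\Psi(1/\lambda)'f(\lambda)^{-1}.$$
Since $|1/\lambda|\le1$ and $|1-1/\lambda|\ge c|\theta|$, the second assertion follows. ∎

Write $\Psi(\lambda)=\sum_a\Psi_a\lambda^a$ and $\Psi(\lambda)^{-1}=\sum_a\Pi_a\lambda^a$. Lemma A.1 and Cauchy's estimate give $\|\Pi_a\|\le C$ for $a\le p$.

**Lemma A.2.** *Let $x,y\in S$ and put $q^S_{j,t}=\sum_{i=1}^j\varepsilon_{t-i}'\Pi_{j-i}\iota_x$. Then*
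$$e^S_{0,t}=\iota_y'\Psi_0\varepsilon_t,\qquad e^S_{j,t}=q^S_{j,t}/\mathbb E(q^S_{j,t})^2\quad(j\ge1).$$
*The variances of these residuals and the eigenvalues of $\operatorname{Var}(q^S_{1,t},\dots,q^S_{p,t})$ lie in $[c,C]$. For $S=\{1,\dots,K\}$ we have $\beta_j=-\iota_y'\Psi_0\Pi_j\iota_x$.*

*Proof.* The formula for $e_0^S$ is the Wold decomposition. Its variance is bounded above and below because $\Psi_0$ and $\Pi_0$ are bounded.

For $a\ge1$, the identity $\Psi\Psi^{-1}=I$ gives
$$\mathbb E[\xi_{S,t-a}q^S_{j,t}]=\sum_{i=a}^j\Psi_{i-a}\Pi_{j-i}\iota_x=\mathbb 1\{a=j\}\iota_x.\tag{3}$$
So $q^S_{j,t}$ belongs to the past of $\xi_S$ and is orthogonal to every generator of that past except $\xi_{x,t-j}$. It spans the orthogonal complement of the other generators, which proves the formula for $e^S_j$.

The upper eigenvalue bound follows from $\|\Pi_a\|\le C$. By (3), the covariance of $\sum_jb_jq^S_{j,t}$ with $\sum_jb_j\xi_{x,t-j}$ is $\|b\|^2$, and Cauchy–Schwarz gives the lower bound. Finally, for the full set of observed series,
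$$\beta_j=\mathbb E[\xi_{y,t}q^S_{j,t}]=\sum_{i=1}^j\iota_y'\Psi_i\Pi_{j-i}\iota_x=-\iota_y'\Psi_0\Pi_j\iota_x .\qquad∎$$

The autoregressive filter in levels is $\Psi_0B=(1-\lambda)^D\Psi_0\Psi^{-1}$. This gives the triangular relation stated in Section 2.1. For a stable VAR, the same calculation applied to $z_t$ shows that $\beta_1$ can be computed from the projections in levels.

**Proof of Theorem 1.**

*Step 1: remove the lowest frequencies.* Let $\omega=(\ell^2/H)^{1/d}$, so that $\ell\omega\le\ell^3H^{-1/d}\le1$. Put $\rho=1-\omega$ and
$$\phi(\lambda)=\Big(\frac{1-\lambda}{1-\rho\lambda}\Big)^\ell .$$
This is the IVX filter of Phillips and Magdalinos (2009), applied $\ell$ times.

On the circle, $|1-\rho\lambda|^2=\omega^2+\rho|1-\lambda|^2$, so $|\phi|^2\le\rho^{-\ell}\le1+C\ell\omega$. Since $\phi(0)=1$, the mean of $|\phi-1|^2$ over the circle equals the mean of $|\phi|^2$ minus one. The spectral density of $g_t$ is at most $p+1$. Therefore
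$$\mathbb E\{g_t-\phi(L)g_t\}^2\le C\ell\omega\le C\ell^3H^{-1/d}.\tag{4}$$

With $b(\lambda)=\sum_ib_i\lambda^i$, we have $\phi(L)g_t=F(L)\xi_{S,t}$, where
$$F(\lambda)=\phi(\lambda)(1-\lambda)^{-D}b(\lambda)'B(\lambda)=\sum_{a\ge0}F_a\lambda^a .$$
Here $F_0=b_0'\Psi_0^{-1}$. On the circle $\|F\|\le C\omega^{-D}$, so $\sum_a\|F_a\|^2\le CT^{2D}$.

*Step 2: move the contour.* Consider the closed curve $\lambda(\theta)=\exp(c_0|\theta|^d+i\theta)$, $|\theta|\le\pi$. By Lemma A.1, $F$ has no pole on or inside it. On the curve, $|1-\lambda|$ is of order $|\theta|$ and $|1-\rho\lambda|\ge c(\omega+|\theta|)$. As $C^\ell$ is at most a fixed power of $T$, we obtain
$$\|F(\lambda(\theta))\|\le T^C\min(1,|\theta|/\omega)^{\ell-2D}.$$

Cauchy's formula gives
$$F_a=\frac1{2\pi i}\int_{-\pi}^{\pi}F(\lambda(\theta))\,e^{-a(c_0|\theta|^d+i\theta)}\,\frac{d\lambda(\theta)}{\lambda(\theta)} .$$
The right side is a smooth function of real $a>0$, and it is real by symmetry. We now use $\sup_\theta|\theta|^re^{-c_0a|\theta|^d}\le(Cr/a)^{r/d}$, first with $r=\ell-2D$ and then with $r=\ell$. This yields
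$$\|F_a\|\le T^C\Big(\frac H{\ell a}\Big)^{(\ell-2D)/d},\qquad \Big\|\frac{\partial^\ell F_a}{\partial a^\ell}\Big\|\le T^C\Big(\frac\ell a\Big)^{\ell/d}.\tag{5}$$

*Step 3: approximate on each block.* By the first bound in (5), $\sum_{a>H}\|F_a\|$ is smaller than every power of $1/T$. Set $\gamma_0'=F_0$. On the block starting at $a_i$, let $\gamma_a'$ be the Taylor polynomial of $F_a$ at $a_i$ of degree $\ell-1$. Every integer $a$ in that block satisfies $a-a_i\le a_i^{1/d}/\ell$. The second bound in (5) makes the remainder at most $T^C/\ell!$, which is also smaller than every power of $1/T$. The spectral density of $\xi_S$ is bounded, so (4) completes the proof. ∎

### A.2 Proof of Theorem 2

For $j\ge1$ put $\nu_{j,t}=\mu_{0,t}-\beta_je_{j,t}=\mathbb E[Y_{0,t}\mid\mathcal G_{j,t}]$. Define the matrices $U_0=(\mu_0,\dots,\mu_p)$ and $U_j=(\mu_j,\nu_j)$. The next lemma adapts the method of mixtures, as used by Abbasi-Yadkori et al. (2011).

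**Lemma A.3.** *With probability tending to one uniformly over $\mathcal P_T$, the following holds for all candidates $m_0,\dots,m_p$. With $V=\sum_iV_{m_i}$ and $k=\sum_ik(m_i)$,*
$$|e_j'(Z\gamma+U_jb)|\le C\sqrt k\,\big(\|Z\gamma+U_jb\|+\tau\|\gamma\|+\tau\|b\|\big)$$
*for all $j=0,\dots,p$, all $\gamma\in V^{(j)}$ and all conformable $b$.*

*Proof.* Fix $j$ and $V$. Form $X$ from $U_j$ and the images under $Z$ of an orthonormal basis of $V^{(j)}$. Its row at date $t$ is $\mathcal G_{j,t}$-measurable.

The Gaussian variable $e_{j,t}$ is independent of $\mathcal G_{j,t}$ and is $\mathcal G_{j,t+p}$-measurable. Moreover $\mathcal G_{j,t}\subseteq\mathcal G_{j,t+p}$. The Gaussian exponential martingale identity therefore applies to each residue class of dates modulo $p$. Hölder's inequality over these classes gives, for each fixed vector $h$,
$$\mathbb E\exp\{h'X'e_j-p\sigma_j^2\|Xh\|^2/2\}\le1 .$$
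Integrate over $h\sim N(0,(p\sigma_j^2\tau^2)^{-1}I)$ and apply Markov's inequality. With probability at least $1-e^{-2k}$,
$$e_j'X(X'X+\tau^2I)^{-1}X'e_j\le p\sigma_j^2\{\log\det(I+\tau^{-2}X'X)+4k\}.\tag{6}$$

There are at most $T$ pairs $(\delta,H)$, and $\sum_SK^{-|S|}\le e$. Hence $\sum_me^{-2k(m)}\le e/T$, and (6) holds for all $j$ and $V$ with probability tending to one.

Since $\log K=o(T)$, all observations $\xi_{i,t}$ and all entries of the $U_j$ are at most $T$ in absolute value with probability tending to one. On that event the restriction $k(m)\le T$ gives $\|X\|\le T^C$. The right side of (6) is then at most $Ck$, and Cauchy–Schwarz proves the claim. ∎

*Step 1: a good candidate exists.* Let $m^*$ consist of the set $S$ in Assumption 2, together with
$$\delta=\lfloor\ell/d\rfloor/\ell,\qquad H=\lceil T/(s\ell^2)\rceil .$$
Since $r_T\to0$, eventually $\ell^{3d}\le H\le H_0$. By (1) and $H^{1/\ell}\le e$,
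$$\ell k(m^*)\le CTr_T,\qquad \ell^3H^{-1/d}\le r_T .$$
In particular $m^*$ is retained.

Apply Theorem 1 to a constant multiple of $e^S_{j,t}$, as Lemma A.2 permits, and undo the scaling. For $j=0$ the lag-zero weight is $\iota_y$. For $j\ge1$ it is zero. In the latter case (3) shows that the weight on $\xi_{x,t-j}$ is the covariance of the approximation with $q^S_{j,t}$, and so equals $1+O(\sqrt{r_T})$. Resetting that weight to one leaves the mean squared error of order $r_T$. Also $\mathbb E(e^S_{j,t}-e_{j,t})^2\le Ms/T\le Mr_T$.

Define the losses
$$\mathcal L_j(\gamma)=\|\mu_j-Z\gamma\|^2+\tau^2\|\gamma\|^2 .$$
We have obtained $\gamma_j^*\in V_{m^*}^{(j)}$ with $\mathbb E\mathcal L_j(\gamma_j^*)\le CTr_T$. Thus
$$R:=Tr_T+\sum_j\mathcal L_j(\gamma_j^*)=O_p(Tr_T).$$

*Step 2: selection.* This is the usual penalization argument (Barron et al., 1999). On the event of Lemma A.3, for $\gamma\in V^{(j)}$,
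$$\big|Q_j(\gamma)-\|e_j\|^2-\mathcal L_j(\gamma)\big|=2|e_j'(\mu_j-Z\gamma)|\le\tfrac12\mathcal L_j(\gamma)+Ck.\tag{7}$$
Let $\tilde\gamma_j$ be the minimizer in Step [1]. Comparing it with $\gamma_j^*$ gives
$$\tfrac12\mathcal L_j(\tilde\gamma_j)+(\ell-C)k(\hat m_j)\le\tfrac32\mathcal L_j(\gamma_j^*)+(\ell+C)k(m^*)\le CR .$$
The complexity of $\hat V$ is therefore at most $CR$. Since $Q_j(\hat\gamma_j)\le Q_j(\tilde\gamma_j)$, another application of (7) gives $\mathcal L_j(\hat\gamma_j)\le CR$. With $\eta_j=\hat e_j-e_j=\mu_j-Z\hat\gamma_j$, this reads
$$\|\eta_j\|^2+\tau^2\|\hat\gamma_j\|^2\le CR,\qquad j=0,\dots,p.\tag{8}$$

*Step 3: expansion.* Fix $j\ge1$. The normal equation for $\hat\gamma_0$ in the direction $\iota_{x,j}-\hat\gamma_j\in\hat V$ is
$$\hat e_j'\hat e_0=\tau^2\langle\iota_{x,j}-\hat\gamma_j,\hat\gamma_0\rangle=O(R).$$
By (8) and Lemma A.3, both $\eta_j'\eta_0$ and $e_0'\eta_j$ are $O(R)$. Hence
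$$e_j'e_0+e_j'\eta_0=O(R).\tag{9}$$

Write $\eta_0=(\beta_j-\hat\beta_j)e_j+g$, where
$$g=\nu_j-\hat\beta_j\mu_j-Z(\hat\gamma_0-\hat\beta_j\iota_{x,j}).$$
Since $|\hat\beta_j|\le\|\hat\gamma_0\|$, Lemma A.3 and (8) give $|e_j'g|\le C\sqrt R(\|g\|+\sqrt R)$.

Put $u=|\hat\beta_j-\beta_j|\,\|e_j\|$. Then $\|g\|\le C\sqrt R+u$. Taking the inner product of $\eta_0$ with $e_j$ yields
$$u\|e_j\|\le C\sqrt R\,\|e_j\|+C\sqrt R\,(u+\sqrt R).$$
By Lemma A.2, $e_{j,t}$ is Gaussian and $p$-dependent, so $\|e_j\|^2/n=\sigma_j^2+O_p(n^{-1/2})$. As $R=o_p(n)$, it follows that $u\le C\sqrt R$ with probability tending to one. Then $e_j'g=O(R)$, and (9) becomes
$$(\hat\beta_j-\beta_j)\|e_j\|^2=e_j'e_0+O(R).$$
This proves the expansion.

By (8), $n^{-1}\hat e_i'\hat e_j=\mathbb Ee_{i,t}e_{j,t}+o_p(1)$, which proves the statement about $\hat\Sigma$. The eigenvalue bounds are in Lemma A.2.

Finally, $q_te_{0,t}$ is a stationary, $p$-dependent martingale difference sequence. It has bounded fourth moments and covariance matrix $\sigma_0^2\mathbb Eq_tq_t'$. The central limit theorem for finitely dependent arrays applies along every sequence of processes in $\mathcal P_T$. Condition (2) gives $\sqrt T\,r_T\to0$, and uniform normality follows. ∎

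## Appendix B Proofs of the Lower Bounds

In this appendix we relabel the observed dates as $1,\dots,n$, where now $n=T+D$. Observed series that a construction does not use are independent standard white noises.

### B.1 Unobserved cycles

A *cycle* of frequency $\omega$ and damping $\kappa\le1/2$ is a stationary bivariate VAR(1) with standard normal errors. Its coefficient matrix is $\rho=1-\kappa$ times the rotation by $\omega$. Each coordinate has autocovariance $\rho^{|a|}\cos(a\omega)/(1-\rho^2)$ at lag $a$.

**Lemma B.1.** *Let $h_t=\Lambda h_{t-1}+\eta_t$ stack finitely many independent cycles with damping $\kappa$ and frequencies $|\omega|\le\kappa^{1/d}$. Let*
$$z_t=\Xi_1h_{t-1}+\Xi_2h_{t-2}+\epsilon_t,\qquad\|\Xi_1\|+\|\Xi_2\|\le1,$$
*where $\epsilon_t$ is independent standard Gaussian white noise. Then $(z_t',h_t')'$ satisfies Assumption 1 with $M=3\cdot4^d$.*

*Proof.* Only part (b) needs an argument. For $|\lambda|\le1$, the number $u=|1-\rho e^{\pm i\omega}\lambda|$ lies in $[\kappa,2]$. Thus
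$$|1-\lambda|\le u+\kappa+|\omega|\le4u^{1/d}.$$
As $\Lambda$ is normal, $\|(I-\Lambda\lambda)^{-1}\|\le4^d|1-\lambda|^{-d}$. The system is block triangular, so
$$\|A(\lambda)^{-1}\|\le1+2\|(I-\Lambda\lambda)^{-1}\|\le3\cdot4^d|1-\lambda|^{-d}.\qquad∎$$

### B.2 Proof of Theorem 3

Put $\kappa=1/T$ and $\omega_0=T^{-1/d}$. Fix a nonzero smooth even function $\chi$ supported in $[-1,1]$, with $0\le\chi\le1$. Let $\hat\chi(v)=(2\pi)^{-1}\int\chi(u)e^{iuv}du$.

For a spacing $\vartheta$, take independent cycles at the frequencies $j\vartheta\in[-\omega_0,\omega_0]$, $j\in\mathbb Z$. Add their lagged first coordinates to a standard white noise, using squared weights $(1-\rho^2)\vartheta\chi(j\vartheta/\omega_0)/(2\pi)$. By Poisson summation, the resulting scalar process has autocovariances
$$\Gamma(a)=\mathbb 1\{a=0\}+\rho^{|a|}\omega_0\sum_{j\in\mathbb Z}\hat\chi\big(\omega_0(a-2\pi j/\vartheta)\big).\tag{10}$$
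Let $(\Gamma_0,f_0)$ and $(\Gamma_1,f_1)$ be the autocovariances and spectral densities for $\vartheta=\pi/T^2$ and $\vartheta=\pi/T$, respectively.

We take $(y+x)/\sqrt2$ and $(y-x)/\sqrt2$ to be independent processes of this form. Under $P_0$ both have density $f_0$, so $x$ and $y$ are independent. Under $P_1$ the first has density $f_1$ and the second has density $f_0$. The squared weights sum to $O(\kappa\omega_0)$, so Lemma B.1 applies. Assumption 2 holds with $S=\{x,y\}$.

Because $d>1$, $\omega_0T$ grows as a power of $T$. The rapid decay of $\hat\chi$ in (10) gives
$$\max_{|a|\le n}|\Gamma_1(a)-\Gamma_0(a)|=O(T^{-10}).\tag{11}$$
Under both laws the covariance matrix of the sample is at least $I$. The two matrices differ by $o(1)$ in Frobenius norm, so the total variation distance tends to zero.

The first autoregressive coefficient of a scalar process with density $f$ is $(2\pi)^{-1}\int\log f(\omega)\cos\omega\,d\omega$. This follows by expanding the logarithm of its Wold filter. Under $P_1$, therefore,
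$$\beta_1=\frac1{4\pi}\int_{-\pi}^\pi(\log f_1-\log f_0)\cos\omega\,d\omega .$$

Each $f_i-1$ is a Riemann sum of Poisson kernels of width $\kappa$, with spacing at most $\pi\kappa$. Hence $1\le f_i\le C$ everywhere, and $f_i-1\le C/T$ for $1\le|\omega|\le\pi$. Put $g=f_1-f_0$. Then
$$\log f_1-\log f_0=g/f_0-u,\qquad cg^2\le u\le g^2 .$$

By (10), $\Gamma_1(a)-\Gamma_0(a)\ge c\omega_0$ whenever $|a-2T|\le1/\omega_0$. Parseval's identity gives $\|g\|_{L^2}^2\ge c\omega_0$. The frequencies $|\omega|\ge1$ contribute $O(T^{-2})$ to $\int g^2$, so
$$\int u\cos\omega\,d\omega\ge c\|g\|_{L^2}^2 .$$

Equation (10) also gives $\sum_aa^2\Gamma_0(a)^2\le C/\omega_0$. The derivative of $\cos\omega/f_0(\omega)$ thus has $L^2$ norm at most $C\omega_0^{-1/2}$. Splitting Parseval's sum at $|a|=T$ and using (11),
$$\Big|\int g\,\frac{\cos\omega}{f_0}\,d\omega\Big|\le\frac{C\|g\|_{L^2}}{T\omega_0^{1/2}}+O(T^{-9})=o(\|g\|_{L^2}^2).$$
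We conclude that $\beta_1\le-c\omega_0$. ∎

### B.3 Proof of Theorem 4

It suffices to prove the bound for each of the two terms separately. For $T^{-1/2}$, compare the two models $y_t=\pm cT^{-1/2}x_{t-1}+\epsilon_t$ with white noise $x_t$. Their Kullback–Leibler divergence is $O(c^2)$, so their total variation distance is below $1/3$ for small $c$.

If $s<\ell^{24}$, the second term is covered by Theorem 3 when $d>1$, and by the first term when $d=1$. Assume from now on that $\ell^{24}\le s\le T$.

**Construction.** Set
$$s_0=\Big\lfloor\frac{s-2}\ell\Big\rfloor,\qquad\kappa=\frac{s_0}{n\ell^{22}},\qquad J=\lceil\kappa^{1/d-1}\rceil,\qquad b=\ell^4 .$$
Then $s_0\ge\ell^{22}$, $1/n\le\kappa\le\ell^{-22}$ and $\kappa^{1/d}\le J\kappa\le2$.

Let $h_t=\Lambda h_{t-1}+\eta_t\in\mathbb R^{2J}$ stack cycles at the frequencies $j\kappa$, $j=0,\dots,J-1$, and put $F_t=\kappa h_{t-1}$. Take independent copies $F^0,\dots,F^\ell$. With $\mathbf 1$ a vector of ones and independent standard Gaussian noises, define
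$$\begin{aligned}x_t&=\ell^{-2}\mathbf 1'F^0_t+\epsilon^x_t,\\ w^i_t&=\Theta_i(F^i_t-F^{i-1}_t)+\epsilon^i_t\in\mathbb R^{s_0},\qquad i=1,\dots,\ell,\\ y_t&=\pm\ell^{-2}\mathbf 1'F^\ell_{t-1}+\epsilon^y_t .\end{aligned}$$
This uses at most $s$ observed series, so Assumption 2 holds.

Give the entries of the $\Theta_i$ independent $N(0,b/s_0)$ priors. Let $\bar P_+$ and $\bar P_-$ be the resulting mixture laws of the sample for the two signs. By Bernstein's inequality and a union bound, with prior probability tending to one,
$$\text{every entry of every }\Theta_i'\Theta_i-bI\text{ is at most }b\ell/\sqrt{s_0}\le\ell^{-6}\text{ in absolute value.}\tag{12}$$
On this event the loading matrices have norm $O(\kappa\sqrt{Jb})=o(1)$. Lemma B.1 then places the process in $\mathcal P_T$.

We show that (12) implies $\pm\beta_1\ge c\ell^{-5}\kappa^{1/d}$, and that $\bar P_+$ and $\bar P_-$ are asymptotically indistinguishable.

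**Step 1: localization in frequency.** On an interval of $n'\ge1/\kappa$ dates, let $Q_m$ be the orthogonal projection onto the Fourier frequencies with $m\kappa\le|\omega|<(m+1)\kappa$. These projections sum to the identity, and each has rank at most $3\kappa n'$. For a matrix $X$ with columns $X_\nu$, $\nu\le2J$, define the nonnegative matrix
$$\mathsf N(X)_{m\nu}=\|Q_mX_\nu\| .$$

Let $j(\nu)$ be the cycle containing coordinate $\nu$. Drive the cycles by deterministic square-summable shock sequences $\eta^{(j)}$, and let $G$ have rows $F_t'$ on the interval. We claim that
$$\mathsf N(G)_{m\nu}\le\mathsf H_{m\nu}\|\eta^{(j(\nu))}\|,\qquad\mathsf H_{m\nu}=\frac C{1+|m-j(\nu)|}.\tag{13}$$

Consider cycle $j$ alone. We have $F_t=\Lambda_jF_{t-1}+\kappa\eta^{(j)}_{t-1}$ and $\sup_t\|F_t\|\le\sqrt\kappa\,\|\eta^{(j)}\|$. The unitary discrete Fourier transform satisfies
$$(I-\Lambda_je^{-i\omega})\hat F(\omega)=\kappa\hat\eta(\omega)+(n')^{-1/2}e^{-i\omega}\Lambda_j(F_0-F_{n'}),$$
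where $\hat\eta$ is the transform of the lagged shocks. Over band $m$ the right side has Euclidean norm at most $C\kappa\|\eta^{(j)}\|$. On that band the inverse of the matrix on the left has norm at most $C/\{\kappa(1+|m-j|)\}$. This proves (13).

All row and column sums of $\mathsf H$ are at most $C\ell$. For any $2J\times2J$ matrix $E$, it follows that
$$\Big|\sum_tF_t'EF_t\Big|\le\max_{\nu,\nu'}|E_{\nu\nu'}|\sum_m\Big(\sum_\nu\mathsf N(G)_{m\nu}\Big)^2\le C\ell^2\max_{\nu,\nu'}|E_{\nu\nu'}|\,\|\eta\|^2.\tag{14}$$
Letting $n'\to\infty$ extends the outer inequality to half-lines of dates.

**Step 2: the size of the Granger coefficient.** Fix loadings satisfying (12). Let $\mathcal G$ be the observed past in levels before date $t$, without $x_{t-1}$. Then
$$\beta_1=\frac{\operatorname{Cov}(y_t,x_{t-1}\mid\mathcal G)}{\operatorname{Var}(x_{t-1}\mid\mathcal G)},$$
and the denominator lies in $[1,2]$.

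Let $\mathcal M$ map one square-summable shock path to $(F_a)_{a\le t-1}$, and put $\mathcal B=\mathcal M^*\mathcal M$. Since $\kappa\|(I-\Lambda\lambda)^{-1}\|\le1$ on the circle, $0\preceq\mathcal B\preceq I$.

The observations in $\mathcal G$ are a bounded linear map $\mathcal O$ of the $\ell+1$ shock paths, plus independent white noise. The conditional covariance operator of the shocks is therefore $(I+\mathcal O^*\mathcal O)^{-1}$. Let $\mathsf L$ be the Laplacian of the path on $\{0,\dots,\ell\}$, defined by $v'\mathsf Lv=\sum_i(v_i-v_{i-1})^2$. Apply (14) with $E=\Theta_i'\Theta_i-bI$ for the controls and $E=\ell^{-4}\mathbf 1\mathbf 1'$ for $x$ and $y$. This gives
$$\|\mathcal O^*\mathcal O-b\,\mathsf L\otimes\mathcal B\|\le C\ell^{-2}.$$
Both operators are positive semidefinite. Hence $(I+\mathcal O^*\mathcal O)^{-1}$ and $(I+b\,\mathsf L\otimes\mathcal B)^{-1}$ also differ by at most $C\ell^{-2}$.

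Let $g$ represent the functional $\eta\mapsto\mathbf 1'F_{t-1}$. We obtain
$$\pm\operatorname{Cov}(y_t,x_{t-1}\mid\mathcal G)=\ell^{-4}\big\{\langle g,\varphi(\mathcal B)g\rangle+O(\ell^{-2}\|g\|^2)\big\},\qquad\varphi(u)=[(I+bu\mathsf L)^{-1}]_{0\ell}.$$

For $u\ge0$, the matrix $I+bu\mathsf L$ is strictly diagonally dominant with positive diagonal and nonpositive off-diagonal entries, so $\varphi\ge0$. The constant vector spans the kernel of $\mathsf L$, and the other eigenvalues are at least $4/(\ell+1)^2$. For $u\ge1/8$ it follows that
$$\varphi(u)\ge\frac1{\ell+1}-\frac{2(\ell+1)^2}b\ge\frac c\ell .$$

Put $\sigma^2=\kappa^2/(1-\rho^2)$. Then $\|g\|^2=2J\sigma^2\ge J\kappa$, and
$$(\mathcal Mg)_a=\operatorname{Cov}(F_a,\mathbf 1'F_{t-1})=\sigma^2(\Lambda')^{t-1-a}\mathbf 1 .$$
Summing squares gives $\langle g,\mathcal Bg\rangle/\|g\|^2=(1+\rho)^{-2}\ge1/4$. The spectral measure of $\mathcal B$ at $g/\|g\|$ therefore puts mass at least $1/8$ on $[1/8,1]$. Thus $\langle g,\varphi(\mathcal B)g\rangle\ge c\|g\|^2/\ell$, and
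$$\pm\beta_1\ge c\ell^{-5}\kappa^{1/d}\ge c\ell^{-28}(s/T)^{1/d}.\tag{15}$$

**Step 3: typical samples.** The path $(F^i_0,\dots,F^i_n)$ depends on a finite-dimensional orthogonal projection of the shocks. Take orthonormal coordinates for this projection, cycle by cycle. They form a standard Gaussian vector $f_i$ of dimension at most $2J(n+1)$. Let $G(f_i)$ be the $n\times2J$ matrix with rows $(F^i_t)'$, $t=1,\dots,n$. The map $G$ is linear, and (13) holds with the block of $f_i$ for cycle $j$ in place of $\eta^{(j)}$.

Define the compact, convex, symmetric set
$$\mathcal C=\{f:\|f\|\le T^2,\ \ \mathsf N(G(f))\le\ell\sqrt{\kappa n}\,\mathsf H\ \text{ entrywise}\}.$$
The vector $Q_mG(f_i)_\nu$ is Gaussian in at most $3\kappa n$ dimensions, with covariance at most $\mathsf H_{m\nu}^2I$. Gaussian concentration and a union bound show that all the $f_i$ lie in $\mathcal C$ with probability tending to one. At a cost of $o(1)$ in total variation, we may draw them from $\pi$, the standard Gaussian law conditioned on $\mathcal C$.

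Put $X(f)=\sqrt{b/s_0}\,G(f)$ and $\alpha=2\ell^{-8}$. Then
$$\mathsf N(X(f))\le\alpha\mathsf H\qquad\text{for }f\in2\mathcal C.\tag{16}$$

The $n\times s_0$ data matrix of layer $i$ is $W_i=G(f_i-f_{i-1})\Theta_i'+\mathcal E_i$, with standard Gaussian $\mathcal E_i$. Let $\hat S_i=W_iW_i'/s_0$. With probability tending to one,
$$\|x\|\le T,\qquad\max_{i,m,m'}\|Q_m(\hat S_i-I)Q_{m'}\|\le C\ell^{-7}.\tag{17}$$

The first bound is Markov's inequality. For the second, recall that all singular values of a standard Gaussian $r\times s_0$ matrix, $r\le s_0$, are within $\sqrt r+\ell$ of $\sqrt{s_0}$ with probability at least $1-2e^{-\ell^2/2}$ (Davidson and Szarek, 2001). Apply this to $\mathcal E_i$ on each pair of bands, where $r\le6\kappa n$. The noise then contributes $O(\ell^{-10})$ to (17).

Given the $f_i$, the signal $Q_mG(f_i-f_{i-1})\Theta_i'$ is Gaussian. By (16) its expected squared Frobenius norm is at most
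$$s_0\alpha^2\sum_\nu\mathsf H_{m\nu}^2\le Cs_0\alpha^2 .$$
Its norm is therefore at most $C\ell\alpha\sqrt{s_0}$, except with probability $e^{-c\ell^2}$. A union bound proves (17).

**Step 4: each layer has small curvature.** Fix data satisfying (17). After integrating out $\Theta_i$, the columns of $W_i$ are independent $N(0,I+XX')$, where $X=X(f_i-f_{i-1})$. Up to a term depending only on the data, their log likelihood is $\psi_i(f_i-f_{i-1})$, with
$$\psi_i(f)=\frac{s_0}2\sum_{k\ge1}(-1)^{k+1}\operatorname{tr}\big[(\hat S_i-k^{-1}I)\{X(f)X(f)'\}^k\big].$$
The series converges on $2\mathcal C$, where $\|X\|\le C\ell\alpha<1$. The function $\psi_i$ is even.

Inserting the projections $Q_m$ in each inner product of columns gives the general bound
$$|\operatorname{tr}(EX_1X_2'\cdots X_{2k-1}X_{2k}')|\le\max_{m,m'}\|Q_mEQ_{m'}\|\ \mathbf 1'\mathsf N(X_1)\mathsf N(X_2)'\cdots\mathsf N(X_{2k})'\mathbf 1\tag{18}$$
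for $n\times2J$ matrices $X_1,\dots,X_{2k}$.

Differentiate the $k$-th trace twice in a unit direction $v$. This produces at most $4k^2$ terms. In each, two factors equal $X(v)$ and the others satisfy (16). By (13),
$$\mathsf N(X(v))_{m\nu}\le\sqrt{b/s_0}\,\mathsf H_{m\nu}\|v^{(j(\nu))}\| .$$
In (18), use $2\|v^{(j)}\|\|v^{(j')}\|\le\|v^{(j)}\|^2+\|v^{(j')}\|^2$, and sum the remaining indices using the row and column sums of $\mathsf H$. The last factor of (18) is then at most $2(b/s_0)(C\ell)^{2k}\alpha^{2k-2}$. By (17), its first factor is at most $C\ell^{-7}$ for $k=1$, and at most two for $k\ge2$. Hence, on $2\mathcal C$,
$$\|\nabla^2\psi_i\|\le Cb\Big\{\ell^{-5}+\sum_{k\ge2}k^2(C\ell)^{2k}\alpha^{2k-2}\Big\}\le\frac C\ell=:\epsilon.\tag{19}$$

**Step 5: the sign is lost along the chain.** The following argument is a version of correlation decay for convex potentials (Helffer and Sjöstrand, 1994). We use the inequality of Brascamp and Lieb (1976): for a density proportional to $e^{-U}$ on a convex set with $\nabla^2U\succeq I/2$, one has $\operatorname{Var}(g)\le2\,\mathbb E\|\nabla g\|^2$. In particular,
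$$|\operatorname{Cov}(g_1,g_2)|\le2\operatorname{Lip}(g_1)\operatorname{Lip}(g_2).\tag{20}$$

On $\mathcal C$ define
$$\phi_0(f)=-\tfrac12\|x-\ell^{-2}G(f)\mathbf 1\|^2,\qquad\phi_i(f)=\log\int e^{\phi_{i-1}(\tilde f)+\psi_i(f-\tilde f)}\,\pi(d\tilde f).$$
Let $\check\phi_i(f)=\phi_i(-f)$. Since $\psi_i$ is even and $\pi$ is symmetric, the $\check\phi_i$ obey the same recursion. We prove by induction that
$$\nabla^2\phi_i\preceq I/4,\qquad\operatorname{Lip}(\phi_i-\check\phi_i)\le(2\epsilon)^iT^2.\tag{21}$$

For $i=0$, the function $\phi_0$ is concave, and $\phi_0-\check\phi_0=2\ell^{-2}x'G(f)\mathbf 1$ has Lipschitz constant at most $T^2$.

Suppose that (21) holds for $i-1$. For $f\in\mathcal C$ and $u\in[0,1]$, consider the probability measure
$$\pi_u(d\tilde f)\propto\exp\{u\phi_{i-1}(\tilde f)+(1-u)\check\phi_{i-1}(\tilde f)+\psi_i(f-\tilde f)\}\,\pi(d\tilde f).$$
Its potential has Hessian at least $(3/4-\epsilon)I\succeq I/2$. By (19) and (20),
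$$\nabla^2\phi_i(f)=\mathbb E_{\pi_1}\nabla^2\psi_i+\operatorname{Var}_{\pi_1}(\nabla\psi_i)\preceq(\epsilon+2\epsilon^2)I\preceq I/4 .$$
Moreover,
$$\nabla(\phi_i-\check\phi_i)(f)=\int_0^1\operatorname{Cov}_{\pi_u}\big(\nabla\psi_i(f-\tilde f),\,(\phi_{i-1}-\check\phi_{i-1})(\tilde f)\big)\,du .$$
By (20) this has norm at most $2\epsilon\operatorname{Lip}(\phi_{i-1}-\check\phi_{i-1})$, which completes the induction.

Let $l(f)$ be the likelihood of $y$ given $f_\ell=f$ under the plus sign. Under the minus sign it is $l(-f)$. Up to a common factor, the two mixture densities are
$$\int e^{\phi_\ell}\,l\,d\pi\qquad\text{and}\qquad\int e^{\check\phi_\ell}\,l\,d\pi .$$
Since $\phi_\ell-\check\phi_\ell$ vanishes at zero and $\|f\|\le T^2$ on $\mathcal C$, (21) bounds the absolute logarithm of their ratio by $T^4(2\epsilon)^\ell=o(1)$. This holds on the event (17), whose probability tends to one. The total variation distance between $\bar P_+$ and $\bar P_-$ therefore tends to zero.

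Every estimator consequently misses the sign in the construction with probability at least $1/2-o(1)$ under one of the two mixtures. With prior probability tending to one, the process belongs to $\mathcal P_T$ and satisfies (15). This proves the theorem. ∎
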